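# Ordering the iota elements of the Efficient Möbius Transformations: worst-case cost and hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Efficient Möbius Transformation (EMT) of Chaveroche, Davoine and Cherfaoui computes zeta and Möbius transforms on an intersection-closed family of $v$ sets with at most $nv$ additions or subtractions, where $n$ is the number of iota elements. The exact count depends on the order of these elements. We allow every order, and ask how good the best one is and whether it can be found. We give a polynomial-time reordering after which the EMT uses at most $80v^{3/2}$ operations. For $n\le v\le n^C$ with $C$ fixed, we show that the worst-case cost of the best order is $\Theta(v\min\{\sqrt v,\,n/\log n\})$, and that our reordering stays within this bound. We also decide in polynomial time whether some order uses exactly one operation per edge of the Hasse diagram. In contrast, for every fixed $0<\varepsilon<1$, it is NP-hard to distinguish families where some order uses at most $1+\varepsilon$ operations per edge from families where every order uses at least $2^{(\log v)^{1-\varepsilon}}$ per edge. All counts exclude the construction of the graphs, which is done once per family.

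## 1 Introduction

In Dempster-Shafer Theory (DST) [1], combining evidence requires frequent conversions between mass, commonality and weight functions. These conversions are zeta and Möbius transforms on the powerset of a frame $\Omega$. The *Fast Möbius Transform* [2] performs them with a sequence of graphs, in which each arrow stands for one arithmetic operation.

Chaveroche, Davoine and Cherfaoui [3] restrict these graphs to the *focal points*, i.e. the intersections of focal sets. Their *Efficient Möbius Transformation* (EMT) has one graph per *iota element*, the smallest focal point containing a given state. With $v$ focal points and $n$ iota elements, it has at most $nv$ arrows. It processes smaller iota elements before larger ones and leaves the order otherwise arbitrary. This choice does not affect the result, but it can change the number of arrows from nearly linear to quadratic in $v$ (Example 2.2.2). Hence our question: **how many arrows does the best order need, and can we find this order?**

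Outside DST, Björklund et al. [4] obtained the same circuits for arbitrary lattices, with the bound $O(nv)$ for any order of the $n$ join-irreducible elements. The closest work to ours is that of Kaski, Kohonen and Westerbäck [5]. They showed that the order matters, and that in a semimodular lattice a suitable order uses only the edges of the Hasse diagram. By a different method, Pegolotti, Seifert and Püschel [6] obtain $O(vw)$ operations for posets of width $w$. Both general bounds can be quadratic in $v$. To our knowledge, neither the worst case of the best order nor the complexity of finding it had been determined.

We answer the first part of the question with a local search that moves $O(\sqrt v)$ states. The resulting order always has at most $80v^{3/2}$ arrows. It also has $O(nv/\log n)$ arrows when $v$ is polynomial in $n$. In that range, the smaller of the two bounds is optimal in the worst case, up to a constant factor. Both proofs use the entropy inequality that Gilmer [7] introduced for the union-closed sets conjecture.

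For the second part, we show that a greedy rule finds an order using only the edges of the Hasse diagram whenever one exists. If we tolerate a small fraction of additional arrows, the problem becomes NP-hard, even to approximate.

Section 2 recalls the EMT and the results that we use. Section 3 contains our results, Section 4 discusses their use and their limits, and Section 5 concludes. The longer proofs are in Appendix A.

## 2 Background of our method

Let $\Omega$ be a set of $n$ *states*, and let $M\subseteq 2^\Omega$ be an intersection-closed family of $v\ge2$ sets. For $y\in M$ and $\omega\in\Omega$, we write $y\vee\omega$ for the smallest member of $M$ containing $y\cup\{\omega\}$, when there is one. Logarithms are in base 2.

### 2.1 Zeta transform and sequences of graphs

The zeta transform of $f:M\to\mathbb R$ in $(M,\supseteq)$ is
$$g(y)=\sum_{x\in M,\ x\supseteq y}f(x),$$
and $f$ is the Möbius transform of $g$.

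An arrow $(x,y)$, with $x\supsetneq y$, adds the current value of its *tail* $x$ to that of its *head* $y$. A sequence of graphs computes the zeta transform if and only if every pair $x\supsetneq y$ is joined by exactly one path that follows the sequence, taking at most one arrow per graph [2].

A *covering pair* is a pair $x\supsetneq y$ with no member of $M$ strictly in between. These pairs are the edges of the Hasse diagram, and we write $\operatorname{cov}(M)$ for their number. Each of them must be an arrow of any valid sequence. Note that $\operatorname{cov}(M)\ge v-1$.

### 2.2 The EMT of an order

Let $\pi=(\omega_1,\dots,\omega_n)$ be an order of $\Omega$. A pair $x\supsetneq y$ of members of $M$ is an *arrow of $\pi$* if
$$x=y\vee\omega,\qquad\text{where $\omega$ is the first state of $x\setminus y$ in $\pi$.}\tag{1}$$
We call $\omega$ the *label* of the arrow. The graph $G_k$ consists of the arrows labelled $\omega_{n+1-k}$, so the first state of $\pi$ is executed last.

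We write $\operatorname{cost}(\pi)$ for the number of arrows and $\operatorname{opt}(M)$ for its minimum over all orders. An arrow is determined by its head and its label, so
$$\operatorname{cov}(M)\le\operatorname{opt}(M)\le\operatorname{cost}(\pi)\le nv.$$
An order is *perfect* if its cost is $\operatorname{cov}(M)$.

**Proposition 2.2.1** (*Every order is valid* [4]). The sequence $(G_1,\dots,G_n)$ computes the zeta transform. The reversed sequence, used with subtractions, computes the Möbius transform.

**Proof.** Let $x\supsetneq y$, and let $\omega$ be the first state of $x\setminus y$. Along a path from $x$ to $y$, the differences of the arrows partition $x\setminus y$, and each label precedes the previous one in $\pi$. The last arrow must therefore be $(y\vee\omega,y)$. This pair is an arrow, and all states of $x\setminus(y\vee\omega)$ come after $\omega$. By induction on $|x\setminus y|$, the path exists and is unique.

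Within one graph, tails contain the label and heads do not. Tails are thus unchanged by that graph, and subtraction undoes it. ∎

**Remark.** The iota element of $\omega$ is the smallest member $\iota(\omega)$ of $M$ containing it. We may discard the states that lie in no member and merge those with the same iota element, without changing $\operatorname{opt}(M)$. Then $n$ is the number of iota elements, and $n\le v$.

The orders allowed in [3] are those where $\iota(\omega)\supsetneq\iota(\omega')$ implies that $\omega$ precedes $\omega'$. We call them *admissible*. For an admissible order, the union of the iota elements of the last $k$ states is the set of these states. So $G_k$ is exactly the $k$-th graph of [3, Theorem 3.2.2], without its identity arrows.

**Example 2.2.1.** Figure 7 of [3] uses $\Omega=\{a,b,c,d,e,f\}$ and
$$M=\{\emptyset,\{a\},\{b\},\{c\},\{d\},\{a,b\},\{b,c,d\},\Omega\}.$$
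It corresponds to the order $(e,f,d,c,b,a)$ and has 16 arrows. The order $(b,a,c,d,e,f)$ has 11 arrows and is perfect.

**Example 2.2.2.** Let $P$ and $I$ be disjoint sets with $|P|=p\ge1$ and $|I|=2^p$. Let $M$ consist of the subsets of $P$ and the sets $P\cup\{i\}$ for $i\in I$, so that $v=2^{p+1}$. For $y\subseteq P$, the pair $(P\cup\{i\},y)$ is an arrow exactly when $i$ precedes all of $P\setminus y$.

Every admissible order lists $I$ before $P$, and so costs at least $v^2/4$. A uniformly random order costs at least $v^2/(4\log v)$ on average. Listing $P$ first gives a perfect order, of cost $O(v\log v)$.

### 2.3 Two results from the literature

We write $H$ for Shannon entropy.

**Theorem 2.3.1** (*Gilmer* [7]). Let $Z$ and $Z'$ be independent, identically distributed random subsets of a finite set. If each element belongs to $Z$ with probability at most $1/100$, then $H(Z\cup Z')\ge1.26\,H(Z)$.

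**Theorem 2.3.2** (*Dinur and Safra* [8]). For a Boolean formula of size $N$ with only AND and OR gates, let $\kappa$ be the least number of true variables in a satisfying assignment. For every fixed $0<\delta<1$, given such a formula and an integer $1\le k\le N$, it is NP-hard to distinguish $\kappa\le k$ from $\kappa\ge 2^{(\log N)^{1-\delta}}k$.

## 3 Our orders for the Efficient Möbius Transformations

### 3.1 Preliminary results

The *load* of a state $\omega$ is the number of arrows $(x,y)$ with $\omega\in x\setminus y$, whatever their label. We say that an order is *balanced* if every load is at most $2v$.

**Lemma 3.1.1** (*Move to front*). Moving a state of load $\ell$ to the front of the order lowers the cost by at least $\ell-v$. In particular, every optimal order is balanced.

**Proof.** Let $\omega$ be this state. Condition (1) is unchanged for the pairs with $\omega\notin x\setminus y$. After the move, every other arrow has the form $(y\vee\omega,y)$, and there are at most $v$ of these. ∎

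**Lemma 3.1.2** (*Rarely missing states*). Let $U\subseteq\Omega$, let $y$ be a random member of $M$, and let $j\ge1$ be an integer. If each state of $U$ is missing from $y$ with probability at most $8^{-j}/50$, then
$$H(U\setminus y)\le2^{-j}\log v.$$

**Proof.** Let $Z_i$ be the union of $2^i$ independent copies of $U\setminus y$. Since $M$ is intersection-closed, $Z_i$ has the form $U\setminus z$ with $z\in M$. Hence $H(Z_i)\le\log v$.

For $i<3j$, a state lies in $Z_i$ with probability at most $2^i8^{-j}/50\le1/100$. Applying Theorem 2.3.1 $3j$ times, and using $1.26^3>2$, we get $H(Z_{3j})\ge2^jH(Z_0)$. ∎

The next proposition is the main step. It holds for any set of comparable pairs, whether or not they come from an order.

**Proposition 3.1.1** (*Small loads imply few pairs*). Let $A$ be a set of pairs $x\supsetneq y$ of members of $M$, and let $\ell\ge v$. If each state lies in $x\setminus y$ for at most $\ell$ pairs of $A$, then
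$$|A|\le2v\sqrt{800\,\ell}.$$

**Proof.** See Appendix A.1. ∎

Our lower bounds come from the following families. Partition $\Omega$ into $t\ge3$ blocks $B_1,\dots,B_t$. On each block $B_k$, choose an intersection-closed family that contains $\emptyset$ and $B_k$ and has $m$ non-empty members. The *paired-block family* consists of all these sets, the unions $B_k\cup B_l$ for $k<l$, and $\Omega$. It is intersection-closed and has $tm+\binom t2+2$ members.

**Proposition 3.1.2** (*Paired blocks*). If an intersection-closed family $M$, on any frame, is isomorphic as a poset to a paired-block family, then $\operatorname{opt}(M)\ge m\binom t2$.

**Proof.** Let $\bot$, $b_k$ and $x_{kl}$ be the members corresponding to $\emptyset$, $B_k$ and $B_k\cup B_l$. Meets in $M$ are intersections, so $b_k\cap b_l=\bot$.

Fix an order and a pair $\{k,l\}$. The first state $\omega$ of $x_{kl}\setminus\bot$ is missing from $b_k$ or from $b_l$, say from $b_k$. Let $y$ be any of the $m$ members with $\bot\subsetneq y\subseteq b_k$. Then $\omega$ is the first state of $x_{kl}\setminus y$. The member $y\vee\omega$ is contained in $x_{kl}$ but in neither $b_k$ nor $b_l$, so it equals $x_{kl}$. Each $x_{kl}$ is therefore the tail of at least $m$ arrows. ∎

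### 3.2 Main results

Our first procedure is called *balancing*. Starting from any order, and as long as some load exceeds $2v$, it moves a state of largest load to the front.

**Theorem 3.2.1** (*Balanced orders*). Balancing stops after at most $\min\{n,\,160\sqrt v+1\}$ moves, and runs in time polynomial in $n$ and $v$. Every balanced order $\pi$ satisfies
$$\operatorname{cost}(\pi)\le80\,v^{3/2}.\tag{2}$$
If $n\ge2$ and $v\le n^C$ with $C\ge1$, it also satisfies, with an absolute implied constant,
$$\operatorname{cost}(\pi)=O\!\left(nv\,\frac{\log(2C)}{\log n}\right).\tag{3}$$

**Proof.** See Appendix A.2. ∎

**Corollary 3.2.1** (*Worst case of the best order*). Fix $C\ge1$, and let $n$ be large and $n\le v\le n^C$. The maximum of $\operatorname{opt}(M)$, over intersection-closed families with at most $v$ members on $n$ states, is
$$\Theta\!\left(v\cdot\min\left\{\sqrt v,\ \frac n{\log n}\right\}\right),$$
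where the constants depend only on $C$.

**Proof.** The upper bound is Theorem 3.2.1. For the lower bound, set
$$p=\lceil\log v\rceil,\qquad t=\left\lfloor\min\{\sqrt v/2,\ n/p\}\right\rfloor,\qquad m=\lfloor v/(2t)\rfloor.$$
Take $t$ blocks of $p$ states, leaving the other states unused. On each block, keep the block itself and its first $m$ subsets by increasing cardinality, starting with $\emptyset$. This family is intersection-closed and has $m$ non-empty members.

The paired-block family has at most $v/2+v/8+2\le v$ members. Proposition 3.1.2 bounds its optimal cost from below by a constant times $vt$. Since $p\le C\log n+1$, the result follows. ∎

**Corollary 3.2.2** (*Distance to the Hasse diagram*). Every balanced order has cost $O(\sqrt v)\cdot\operatorname{cov}(M)$. Conversely, for arbitrarily large $v$, there are families with $\operatorname{cov}(M)\le2v$ and $\operatorname{opt}(M)\ge v^{3/2}/5$, and this remains true for every isomorphic intersection-closed family.

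**Proof.** The first claim follows from (2) and $\operatorname{cov}(M)\ge v-1$. For the second, take $m=t\ge4$ and a chain on each block. Then $v\le3t^2/2$ and $\operatorname{cov}(M)=t^2+3\binom t2\le2v$. Proposition 3.1.2 gives $\operatorname{opt}(M)\ge3t^3/8\ge v^{3/2}/5$. ∎

**Remark.** As we recall it, [5] already gives lattices on which no order of the join-irreducible elements is efficient. We claim no novelty for that phenomenon. The chain example serves here to show that our upper bound is sharp.

We now turn to individual families. Fix a set $\mathcal B$ of pairs of members of $M$. For $T\subseteq\Omega$ and $\omega\notin T$, let $c(\omega,T)$ count the members $y\not\ni\omega$ such that $y\vee\omega$ exists, $(y\vee\omega)\setminus y$ avoids $T$, and $(y\vee\omega,y)\in\mathcal B$. The *greedy order* repeatedly appends a state $\omega$ minimizing $c(\omega,T)$, where $T$ is the set of states already listed. This is an instance of Lawler's rule for bottleneck scheduling [9].

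**Theorem 3.2.2** (*Perfect orders*). The greedy order minimizes $\max_k|G_k\cap\mathcal B|$ over all orders. Consequently, we can find in polynomial time:

1. a perfect order, or the answer that there is none;
2. an order minimizing the number of arrows of the largest graph.

**Proof.** If $T$ is the set of predecessors of $\omega$, then $c(\omega,T)$ is the number of arrows in $\mathcal B$ labelled $\omega$. This number cannot increase when $T$ grows.

Let $\pi$ be any order, with maximum $\beta$. At any step of the greedy rule, let $\omega$ be the first state of $\pi$ outside $T$. All its predecessors in $\pi$ lie in $T$, so $c(\omega,T)\le\beta$. The greedy choice therefore also contributes at most $\beta$.

For the first item, let $\mathcal B$ be the set of non-covering pairs. For the second, let it be the set of all pairs. ∎

This result does not extend to orders that are only close to perfect.

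**Theorem 3.2.3** (*Nearly perfect orders*). Fix $0<\varepsilon<1$. Given an intersection-closed family $M$ as a list of sets, it is NP-hard to distinguish
$$\operatorname{opt}(M)\le(1+\varepsilon)\operatorname{cov}(M)\qquad\text{from}\qquad\operatorname{opt}(M)\ge2^{(\log v)^{1-\varepsilon}}\operatorname{cov}(M).$$
This holds even when $M$ contains $\Omega$ and all singletons.

**Proof.** See Appendix A.3. ∎

When $M$ contains $\Omega$ and all singletons, it is a lattice in which the singletons are both the iota elements and the join-irreducible elements. Every order is then admissible, so Theorem 3.2.3 applies directly to the algorithms of [3] and [4]. In particular, their best order cannot be approximated within any constant factor in polynomial time, unless P = NP.

## 4 Discussions

### 4.1 General usage

Every finite meet-semilattice is isomorphic to an intersection-closed family, and union-closed families are handled by taking complements. Our upper bounds and algorithms therefore cover all the semilattices considered in [3].

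As a function of $v$, the bound (2) is optimal up to a constant among all sequences of graphs. Indeed, the points and lines of a projective plane, together with $\emptyset$ and $\Omega$, have $\Theta(v^{3/2})$ covering pairs. Our lower bounds do not concern general linear circuits, which can use fewer operations than there are covering pairs, even on the powerset (see [10, Theorem 5.9]).

A balanced order need not be admissible, and Example 2.2.2 shows that admissible orders alone cannot give (2). An implementation restricted to admissible orders can add $\emptyset$ and the singletons to $M$, with value 0. After the reduction of Section 2.2, this gives at most $2v+1$ nodes and makes every order admissible.

### 4.2 Dempster-Shafer Theory

When $M$ is the set of focal points, the same graphs convert masses to commonalities and back. For non-dogmatic mass functions, they also convert commonalities to conjunctive weights and back, with products and quotients in place of sums and differences [3]. One order thus serves all four conversions. The families in our lower bounds all occur as sets of focal points: it suffices to give a positive mass to each non-empty member.

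Balancing inspects the arrows of the initial order, so it does not speed up a single conversion. It is useful when the graphs are built once and used many times, for instance when many sources share their focal sets and only the masses change.

## 5 Conclusion

We determined, up to a constant factor, the worst-case number of arrows of the best order of the EMT when the number of focal points is polynomial in the number of iota elements. A local search meets this bound, and its guarantee of $80v^{3/2}$ arrows holds for every family. For a given family, perfect orders can be found in polynomial time, whereas nearly perfect ones are NP-hard to detect. Two questions remain open: the exact worst case when $v$ is superpolynomial in $n$, and whether a polynomial-time algorithm can improve the approximation ratio $O(\sqrt v)$ by a power of $v$.

## Appendix A. Proofs about the orders of the EMT

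### A.1 Proposition 3.1.1

**Proof.** View $A$ as a simple undirected graph on $M$. For $S\subseteq M$, let $a(S)$ be the number of edges inside $S$. Put $D=\lceil\sqrt{800\ell}\,\rceil$, and call $S$ *dense* if
$$|S|\ge D\qquad\text{and}\qquad a(S)>2D|S|-D^2.$$

Suppose first that $M$ is not dense. If $v<D$, then $|A|\le v^2\le v(D-1)$. Otherwise, $|A|\le2Dv-D^2\le2v(D-1)$, because $D^2\ge2v$. In both cases we are done.

It remains to show that no dense set exists. Following Mader's argument for highly connected subgraphs [11], suppose that $S$ is a dense set that is minimal for inclusion.

*Degrees.* A set of exactly $D$ vertices has fewer than $D^2$ edges and is not dense, so $|S|>D$. Removing one vertex from $S$ leaves a set of size at least $D$ that is not dense. Hence every vertex has more than $2D$ neighbours in $S$. In particular, $|S|>2D$.

*Cuts.* Partition $S$ into $S_0$ and $S_1$ with $|S_0|\le|S_1|$. If $|S_0|\ge D$, then neither part is dense, and the number of edges between them exceeds
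$$(2D|S|-D^2)-(2D|S|-2D^2)=D^2.$$
If $|S_0|<D$, each vertex of $S_0$ has more than $D$ neighbours in $S_1$, so there are at least $D|S_0|$ such edges.

Now fix a state $\omega$, and split $S$ according to whether a member contains $\omega$. An edge $(x,y)$ crosses this cut only if $\omega\in x\setminus y$. The cut thus has at most $\ell\le D^2/800$ edges, and its smaller side has at most $D/800$ members. In other words:

(∗) *Each state belongs to at most $D/800$ members of $S$, or is missing from at most $D/800$ members of $S$.*

*Entropy.* Let $Y$ be the set of members of $S$ that have at least $D$ strict supersets in $S$. Counting each edge at its smaller set gives $a(S)\le|Y||S|+D|S|$. Since $S$ is dense and $|S|>2D$, we also have $a(S)>\frac32D|S|$. Therefore $|Y|>D/2$.

Let $U=\bigcup Y$. Each state of $U$ belongs to at least $D$ members of $S$. By (∗), it is missing from at most $D/800<|Y|/400$ members of $Y$. Choose $y$ uniformly in $Y$. The set $U\setminus y$ determines $y$, so Lemma 3.1.2 with $j=1$ gives
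$$\log|Y|=H(U\setminus y)\le\tfrac12\log v.$$
Thus $D<2\sqrt v$, which contradicts $D\ge\sqrt{800v}$. ∎

### A.2 Theorem 3.2.1

**Proof.** The bound (2) is Proposition 3.1.1 with $\ell=2v$.

*The bound (3).* Put $j=\lceil\log(4C)\rceil$ and $\theta=8^{-j}/50$. Let $x$ be the tail of at least $\sqrt n$ arrows. Choose one of their heads $y$ uniformly and set $Z=x\setminus y$, so that $H(Z)\ge\frac12\log n$. Let $p_\omega=\Pr(\omega\in Z)$ and $F=\{\omega: p_\omega>\theta\}$.

Lemma 3.1.2 with $U=x\setminus F$ gives
$$H(Z\setminus F)\le2^{-j}\log v\le\tfrac14\log n.$$
A bit of mean $p$ has entropy at most $p\log(3/p)$. By subadditivity,
$$\tfrac14\log n\le H(Z\cap F)\le\sum_{\omega\in F}p_\omega\log(3/p_\omega)\le\mathbb E|Z|\cdot\log(3/\theta).$$
So the differences $x\setminus y$ of the arrows leaving $x$ have average size at least $\log n/(4\log(3/\theta))$.

The sum of $|x\setminus y|$ over all arrows equals the sum of the loads, which is at most $2nv$. The remaining tails account for at most $v\sqrt n$ arrows. Hence
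$$\operatorname{cost}(\pi)\le v\sqrt n+\frac{8nv\log(3/\theta)}{\log n}.$$
Since $\log(3/\theta)=O(\log(2C))$, this proves (3).

*The number of moves.* By Lemma 3.1.1, each move saves more than $v$ arrows. The initial cost is at most $nv$, so there are at most $n$ moves.

Consider a move from cost $c$ to cost $c'$, and let $\ell>2v$ be the largest load before it. Proposition 3.1.1 gives $\ell\ge c^2/(3200v^2)$. Thus $c-c'\ge\ell/2\ge c^2/(6400v^2)$, and
$$\frac1{c'}-\frac1c\ge\frac1{6400v^2}.$$
After $\lceil80\sqrt v\,\rceil$ moves, the cost is therefore at most $80v^{3/2}$. At most $80\sqrt v$ further moves are possible.

Finally, the sets $y\vee\omega$, the arrows and the loads can all be computed in polynomial time from their definitions. ∎

### A.3 Theorem 3.2.3

**Proof.** We reduce from Theorem 2.3.2 with $\delta=\varepsilon/2$. View the formula as a circuit with $N$ nodes, each a variable or a gate with two inputs. Let $o$ be the output gate. This conversion changes the size only linearly, and we may assume that $N$ is large. Note that $1\le\kappa\le N$. Set
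$$p=\lceil\log N\rceil,\quad m=2^{20p},\quad R=8N^3,\quad W=R^2m,\quad L=\lceil kW/\varepsilon\rceil.$$

*Classes and rules.* Each node $u$ has a class of states $Q_u=\{u_1,\dots,u_R\}$. One more class, $Q_*$, is defined below. A *rule* $(\Gamma,c)$ consists of a set $\Gamma$ of one or two nodes and a class index $c$. It will penalize the orders that list $Q_c$ before all the classes of $\Gamma$. We use the following rules, of which there are at most $2N$:

- for an AND gate $g$ with inputs $u,u'$, the *heavy* rules $(\{u\},g)$ and $(\{u'\},g)$;
- for an OR gate $g$ with inputs $u,u'$, the *heavy* rule $(\{u,u'\},g)$;
- the *heavy* rule $(\{o\},*)$;
- for a variable $u$, the *light* rule $(\{o\},u)$.

*The family.* Each rule $(\Gamma,c)$ has $R$ gadgets, indexed by $r=1,\dots,R$. A gadget has its own *pad* $P$ of new states, with $|P|=21p$ for a heavy rule and $|P|=20p$ for a light rule. The class $Q_*$ is the union of all pads. The *core* of the gadget is
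$$K=P\cup\{u_r:u\in\Gamma\}.$$
The sets of the gadget are the subsets of $P$, the core $K$, and the sets $K\cup\{i\}$ for $i\in Q_c\setminus K$.

Let $\Omega_0$ be the union of the classes, of size $n_0=O(N^4\log N)$. Let $\Omega$ consist of $\Omega_0$ and $L$ *extra* states. The family $M$ consists of $\Omega$, the extra singletons, all subsets of $\Omega_0$ of size at most 4, and the sets of all gadgets.

The sets of one gadget are closed under intersection. Two different cores share at most two states, so sets of different gadgets share at most four. Hence $M$ is intersection-closed. It contains $\Omega$ and all singletons, and it can be listed in time polynomial in $N$.

*The arrows.* Call $y$ *large* if it is a subset of a pad $P$ and $|y|\ge5$. At least half of the subsets of $P$ are large. The strict supersets of such a $y$ in $M$ are the larger subsets of $P$, the core $K$, the sets $K\cup\{i\}$ of the same gadget, and $\Omega$. Thus $y\vee i=K\cup\{i\}$, while $y\vee\omega\subseteq K$ for $\omega\in K$. It follows that
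$$(K\cup\{i\},y)\text{ is an arrow}\iff i\text{ precedes all of }K\setminus y.\tag{4}$$
We call these arrows *penalties*. They are not covering pairs, since $y\subsetneq K$.

The extra singletons take part in exactly $2L$ arrows, all of which are covering pairs. Call the remaining arrows *ordinary*. There are at most $2NR\cdot2Nm$ large sets, and each is the head of at most $21p+2$ ordinary arrows. There are $O(n_0^4)$ other possible heads, each with at most $n_0+1$ ordinary arrows. For large $N$, every order therefore has at most
$$4N^2Rm(21p+2)+O(n_0^5)\le W$$
ordinary arrows. In particular,
$$2L\le\operatorname{cov}(M)\le2L+W.\tag{5}$$

*From an assignment to an order.* Take a satisfying assignment with $\kappa$ true variables. List the classes as follows: the true variables, the true gates in topological order, the false variables, the false gates in topological order, and finally $Q_*$.

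For every rule $(\Gamma,c)$ other than the light rules of the true variables, some class of $\Gamma$ entirely precedes $Q_c$. By (4), such a rule has no penalty. Each of the $\kappa$ remaining rules has at most $R\cdot R\cdot m=W$ penalties. Hence
$$\operatorname{opt}(M)\le2L+(\kappa+1)W.\tag{6}$$

*From an order to an assignment.* Take any order. A class *opens* at the position of its $(R/8)$-th state. A rule $(\Gamma,c)$ is *violated* if $Q_c$ opens before every class of $\Gamma$, and no later than $Q_*$.

Consider a violated rule, and the prefix of the order that ends when $Q_c$ opens. This prefix contains at most $R/8$ states of $Q_*$ and at most $R/8$ states of each class of $\Gamma$. The $R$ cores of the rule are disjoint, so at least $R/2$ of them avoid the prefix. By (4), each such core, each of the $R/8$ states of $Q_c$ in the prefix, and each large subset of the pad together give a penalty. The rule thus has at least $R^22^{|P|}/32$ penalties. This is $W/32$ for a light rule and at least $NW/32$ for a heavy rule. Penalties of different rules have different heads.

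If a heavy rule is violated, the cost is at least $NW/32\ge\kappa W/32$.

Otherwise, the rule $(\{o\},*)$ shows that $Q_o$ opens before $Q_*$. Let $T$ be the set of nodes whose class opens no later than $Q_o$. Since no heavy rule is violated, an AND gate in $T$ has both inputs in $T$, and an OR gate in $T$ has at least one. Setting the variables of $T$ to true therefore makes every node of $T$ true, including $o$. So $T$ contains at least $\kappa$ variables, and the light rule of each is violated.

In both cases, we obtain
$$\operatorname{opt}(M)\ge\kappa W/32.\tag{7}$$

*The gap.* If $\kappa\le k$, then (5) and (6) give
$$\operatorname{opt}(M)\le2L+2kW\le(1+\varepsilon)2L\le(1+\varepsilon)\operatorname{cov}(M).$$
In all cases, (5) gives $\operatorname{cov}(M)\le5kW/\varepsilon$. So if $\kappa\ge2^{(\log N)^{1-\varepsilon/2}}k$, then (7) gives
$$\frac{\operatorname{opt}(M)}{\operatorname{cov}(M)}\ge\frac{\varepsilon}{160}\,2^{(\log N)^{1-\varepsilon/2}}.$$
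Since $\log v=O(\log N)$, this is at least $2^{(\log v)^{1-\varepsilon}}$ for large $N$. ∎

## References

[1] G. Shafer, *A Mathematical Theory of Evidence*, Princeton University Press, 1976.

[2] R. Kennes, Computational aspects of the Möbius transformation of graphs, *IEEE Transactions on Systems, Man, and Cybernetics* 22 (1992).

[3] M. Chaveroche, F. Davoine, V. Cherfaoui, Efficient Möbius Transformations and their applications to Dempster-Shafer Theory: Clarification and implementation, arXiv preprint, 2021.

[4] A. Björklund, T. Husfeldt, P. Kaski, M. Koivisto, J. Nederlof, P. Parviainen, Fast zeta transforms for lattices with few irreducibles, *ACM Transactions on Algorithms* 12 (2016).

[5] P. Kaski, J. Kohonen, T. Westerbäck, Fast Möbius inversion in semimodular lattices and ER-labelable posets, *Electronic Journal of Combinatorics* 23 (2016).

[6] T. Pegolotti, B. Seifert, M. Püschel, Fast Möbius and zeta transforms, arXiv preprint, 2022.

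[7] J. Gilmer, A constant lower bound for the union-closed sets conjecture, arXiv:2211.09055, 2022.

[8] I. Dinur, S. Safra, On the hardness of approximating label-cover, *Information Processing Letters* 89 (2004).

[9] E. L. Lawler, Optimal sequencing of a single machine subject to precedence constraints, *Management Science* 19 (1973).

[10] T. S. Tomar, Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth, arXiv:2612.00720, 2026.

[11] W. Mader, Existenz $n$-fach zusammenhängender Teilgraphen in Graphen genügend großer Kantendichte, *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg* 37 (1972).
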